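# A Rounding Proof for Learning Switched Linear Dynamics from Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Berger, Narasimhamurthy, Watanabe, Lahijanian and Sankaranarayanan that switched linear systems can be identified, up to a gap in the tolerance, in time linear in the number of data points. The original proof analyzes a tree search using maximum volume ellipsoids and a cutting-plane theorem. We show that it suffices to try all matrices with entries in a fixed grid, because the gap absorbs the rounding error. The proof uses only the triangle inequality and a count of grid points. It also gives a stronger bound: for $m$ modes in dimension $n$, the exponent in the running time drops by a factor of order $n\log m$.

## 1 Introduction

A switched linear system updates its state by applying one of $m$ matrices at each time step. To identify such a system, one must find the matrices from $N$ noisy pairs of successive states, without knowing which matrix produced which pair. There are $m^N$ ways of assigning matrices to pairs. Berger et al. [1] showed that the dependence on $N$ becomes linear once the problem has a *gap*: a model with tolerance $\epsilon_2$ must be found only if there is one with a smaller tolerance $\epsilon_1$ and a slightly smaller bound on its entries.

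The key observation in this paper is that the gap lets us list all candidate models *before seeing the data*. Changing each entry of an $n\times n$ matrix by at most $(\epsilon_2-\epsilon_1)/n$ changes its prediction at $\mathbf x$ by at most $(\epsilon_2-\epsilon_1)\|\mathbf x\|_\infty$. This is exactly the extra error that the gap permits. The entries are bounded, so they can be rounded to a finite grid. An exhaustive search of this grid already runs within the time bound of [1].

### 1.1 Related Work

The gap formulation and Theorem 1 below are due to Berger et al. [1]. Theirs is the only earlier proof of the theorem that we know. It shows that a solution at the lower tolerance is surrounded by a ball of solutions at the upper tolerance, and then searches for a solution using the method of inscribed ellipsoids [6]. The triangle inequality in our Lemma 1 is the one they use to obtain this ball [1, Lemma 3]. We prove it again here and need none of the rest of their argument.

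Replacing a bounded set by a finite net is classical; see Kolmogorov and Tikhomirov [2]. For switching regression, Lauer [3, Section 1] mentions grid search over a box as an approximate method whose cost is exponential in the number of parameters, without analyzing it further. That paper proves NP-hardness and, for data in general position, gives an exact algorithm that is polynomial in $N$ when the dimension and number of modes are fixed. Lauer [4] later developed a branch-and-bound search over boxes of parameters. Metakalard et al. [5] count quantized models to obtain statistical error bounds, including for switched systems.

Grid search itself is therefore not new. Our contribution is to show that it proves the theorem of [1] in full, with a smaller exponent.

## 2 Problem Formulation

We follow the notation of [1]. Vectors are bold, $[m]=\{1,\dots,m\}$, and logarithms are in base 2. Running times count arithmetic operations and comparisons; bit complexity is treated in Appendix B. A data set is a list $D=\{(\mathbf x_i,\mathbf x_i')\}_{i=1}^N$ of $N\ge1$ pairs of vectors in $\mathbb R^n$.

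**Definition 1 (Fitting).** Matrices $A_1,\dots,A_m\in\mathbb R^{n\times n}$ *fit* $D$ with error bound $\tau$ and tolerance $\epsilon$ if

$$
(\forall\, i\in[N])\ (\exists\, j\in[m])\quad \|\mathbf x_i'-A_j\mathbf x_i\|_\infty\le\epsilon\|\mathbf x_i\|_\infty+\tau. \tag{1}
$$

They have *magnitude bound* $\gamma$ if all their entries lie in $[-\gamma,\gamma]$.

The error bound $\tau$ is the same throughout, so we leave it implicit.

### 2.1 Identification with a Tolerance Gap

The SLS-ID-GAP problem of [1] is the following.

**Inputs:** An integer $m\ge2$, a data set $D$, an error bound $\tau>0$, tolerances $\epsilon_2>\epsilon_1\ge0$, and a number $\gamma>\epsilon_{\mathsf{gap}}$, where $\epsilon_{\mathsf{gap}}=\epsilon_2-\epsilon_1$.

**Output:** One of two answers.

- FEASIBLE, together with $m$ matrices that have magnitude bound $\gamma$ and fit $D$ with tolerance $\epsilon_2$.
- INFEASIBLE. This answer is allowed only if no $m$ matrices with magnitude bound $\gamma-\epsilon_{\mathsf{gap}}$ fit $D$ with tolerance $\epsilon_1$.

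**Theorem 1** (Berger et al. [1]). *For some constant $C$, the SLS-ID-GAP problem can be solved in time*

$$
O\big(m^{Cmn^3|\log(n\gamma/\epsilon_{\mathsf{gap}})|}\,N\,\mathsf{poly}(m,n)\big).
$$

We will prove this with $C=1$, by establishing the stronger bound

$$
O\big((n\gamma/\epsilon_{\mathsf{gap}})^{mn^2}\,N\,mn^2\big). \tag{2}
$$

## 3 Grid-Based Exploration Algorithm

Let $h=\epsilon_{\mathsf{gap}}/n$ and $K=\lfloor\gamma/h\rfloor\ge1$, so that

$$
\gamma-\epsilon_{\mathsf{gap}}\ \le\ \gamma-h\ <\ Kh\ \le\ \gamma. \tag{3}
$$

Cut $[-Kh,Kh]$ into $K$ intervals of length $2h$, and let $G=\{(2k-1-K)h: k\in[K]\}$ be the set of their midpoints. By (3), $G$ is contained in $[-\gamma,\gamma]$, and every number of absolute value at most $\gamma-\epsilon_{\mathsf{gap}}$ is within $h$ of a point of $G$.

> **Algorithm 1: Grid search.**
>
> 1. For each tuple $(Q_1,\dots,Q_m)$ of $n\times n$ matrices with entries in $G$, test whether it fits $D$ with tolerance $\epsilon_2$. If it does, return FEASIBLE and this tuple.
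> 2. If no tuple passes the test, return INFEASIBLE.

### 3.1 Rounding Argument

**Lemma 1.** *If $A_1,\dots,A_m$ have magnitude bound $\gamma-\epsilon_{\mathsf{gap}}$ and fit $D$ with tolerance $\epsilon_1$, then some $Q_1,\dots,Q_m$ with entries in $G$ fit $D$ with tolerance $\epsilon_2$.*

*Proof.* Obtain $Q_j$ by rounding each entry of $A_j$ to a nearest point of $G$. The entries of $A_j-Q_j$ then have absolute value at most $h$. Hence each coordinate of $(A_j-Q_j)\mathbf x$ has absolute value at most $nh\|\mathbf x\|_\infty=\epsilon_{\mathsf{gap}}\|\mathbf x\|_\infty$. Given $i\in[N]$, choose $j$ as in (1) with $\epsilon=\epsilon_1$. Then

$$
\begin{aligned}
\|\mathbf x_i'-Q_j\mathbf x_i\|_\infty
&\le\|\mathbf x_i'-A_j\mathbf x_i\|_\infty+\|(A_j-Q_j)\mathbf x_i\|_\infty\\
&\le\epsilon_1\|\mathbf x_i\|_\infty+\tau+\epsilon_{\mathsf{gap}}\|\mathbf x_i\|_\infty
=\epsilon_2\|\mathbf x_i\|_\infty+\tau. \qquad\square
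\end{aligned}
$$

### 3.2 Counting Argument

*Proof of Theorem 1.* Any tuple returned by Algorithm 1 has passed the test, and it has magnitude bound $\gamma$ because $G\subseteq[-\gamma,\gamma]$. If no tuple passes, then INFEASIBLE is an allowed answer by Lemma 1. Thus the algorithm is correct.

Finding $K$ by counting and listing $G$ takes $O(K)$ operations. There are $K^{mn^2}$ tuples, which we enumerate with a counter of $mn^2$ digits. Testing a tuple takes $Nm$ matrix–vector products and norm comparisons, for a cost of $O(Nmn^2)$. Since $K\le n\gamma/\epsilon_{\mathsf{gap}}$, this proves (2). Finally, $m\ge2$ and $n\gamma/\epsilon_{\mathsf{gap}}>1$ give

$$
(n\gamma/\epsilon_{\mathsf{gap}})^{mn^2}=2^{mn^2\log(n\gamma/\epsilon_{\mathsf{gap}})}\le m^{mn^3|\log(n\gamma/\epsilon_{\mathsf{gap}})|}. \qquad\square
$$

## 4 Comparison with the Cutting-Plane Proof

The two proofs share one perturbation estimate. The table lists what each needs beyond it, with $R=n\gamma/\epsilon_{\mathsf{gap}}$.

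| | Berger et al. [1] | This paper |
|---|---|---|
| Search structure | Tree of polyhedra and partial mode assignments | One loop |
| Candidates | Ellipsoid centers, found by semidefinite programming | Grid points |
| Completeness | Inductive invariant on the unexplored leaves | Rounding |
| Size of the search | Volume lower bound, volume contraction, pigeonhole argument, and factorization by rows | $K^{mn^2}$ tuples |
| Outside results | Ellipsoid cutting theorem [6]; efficient computation of the ellipsoids | None |
| Exponential factor in the bound | $R^{O(mn^3\log m)}$ | $R^{mn^2}$ |

## 5 Conclusions: Limitations and Future Work

The main theorem of [1] follows from rounding and counting, with no added hypotheses and with a better worst-case bound.

Algorithm 1 is a proof device, and its grid is far too large to search on most practical instances. The tree search of [1] adapts to the data and can stop long before its worst-case bound. Our argument does not bound the size of that particular tree [1, Theorem 2], and it does not bear on the experiments in [1]. It does show that the worst-case guarantee alone cannot explain the good performance of the tree search, since exhaustive search meets the same guarantee. A data-dependent analysis that separates the two methods would be of interest.

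## A Other Norms, Affine Models and Output Observations

The variants discussed in [1] are not part of Theorem 1, but the same grid handles them. Let $q\le n$, and let $M\in\mathbb R^{q\times n}$ have entries in $[-h,h]$. For $1\le p\le\infty$, Hölder's inequality gives

$$
\|M\mathbf x\|_p\le n^{1/p}h\|\mathbf x\|_1\le nh\|\mathbf x\|_p=\epsilon_{\mathsf{gap}}\|\mathbf x\|_p.
$$

So Lemma 1 holds with any $L_p$ norm in (1), and for $q\times n$ matrices. The rectangular case covers switched affine and switched autoregressive models, where $n$ is the length of the regressor.

For $p\in\{1,2,\infty\}$, testing a tuple still costs $O(Nmn^2)$, so (2) is unchanged. No square roots are needed when $p=2$. Indeed, for $a,b\ge0$ and $c=a-\epsilon_2^2b-\tau^2$, the inequality $\sqrt a\le\epsilon_2\sqrt b+\tau$ holds exactly when $c\le0$ or $c^2\le4\epsilon_2^2\tau^2b$.

## B Bit Complexity

Suppose that all inputs are rational, with numerators and denominators of at most $L$ bits. Then $K$ and each point of $G$ have $O(L+\log n)$ bits. Each coordinate of a residual is an input number minus a sum of $n$ products of a grid point and an input number, so it has $O(n(L+\log n))$ bits. No arithmetic operation combines different data points. Algorithm 1 can therefore be run in exact arithmetic using $(n\gamma/\epsilon_{\mathsf{gap}})^{mn^2}N\,\mathsf{poly}(m,n,L)$ bit operations.
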